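# Telling reverberation from common input in subsampled branching processes

Claude

*Autonomous unpublished manuscript*

**Long autocorrelations in subsampled activity are often read as evidence that events propagate, although unconnected units with a fluctuating input can show them too. We determine how long a recording must be to exclude every such input. For a branching process with mean offspring $m$, offspring variance $\sigma^2$, mean activity $\mu$ and sampling probability $\alpha$, the answer changes sharply at $\sigma^2=m(m+3)$. Below this line, order $\alpha^{-2}$ time steps are necessary and sufficient. Above it, the required length is $\exp\Theta(\mu\log(2/\alpha))$, which is exponential in the system size even under full sampling. A similar dichotomy holds for strongly subsampled branching networks with delays and binning. If the power spectrum drops below the shot noise level, a second-order test is optimal. If it stays strictly above, a weakly modulated input imitates the entire recording for an exponentially long time.**

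Can a recording show that its events cause one another? Wilting and Priesemann [1] proved that the autocorrelation of a subsampled branching process (BP) has the form $r_k=b\,m^k$. Their multistep regression (MR) estimator therefore recovers $m$ from a small part of the system, and they used it to quantify disease transmission and cortical reverberation. They also noted that a system with $m=0$ and a time-dependent drive can produce a large estimate, and screened their data for transients, ramps and jumps of the drive. We ask whether any screening can exclude *all* drives, and at what cost in data.

The ambiguity between true and apparent contagion is old [2]. Fluctuating inputs can reproduce avalanche statistics and other signatures of criticality [3, 4], as well as the spectra of certain self-exciting processes [5, 6]. Those results match selected statistics and leave open whether another statistic would tell the difference. The closest work is by Petrillo [7]. He shows that a continuous-time linear Hawkes process with a continuous nonzero kernel is exactly a Cox process (a Poisson process with random rate) if and only if the kernel is exponential, and he constructs pointwise consistent tests of the Cox hypothesis. It is also classical that heavily thinned processes approach Cox processes [8]. We know of no earlier determination of the recording length that such tests require. As we show, a process can fail to be Cox and still be exponentially hard to reject.

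We consider the stationary BP

$$A_{t+1}=\sum_{i=1}^{A_t}y_{t,i}+h_t,\qquad h_t\sim\mathrm{Poi}\big((1-m)\mu\big),\qquad a_t\sim\mathrm{Bin}(A_t,\alpha).\tag{1}$$

The offspring numbers $y_{t,i}$ have mean $m\in(0,1)$, variance $\sigma^2$ and some finite exponential moment. The mean activity is $\mu$, and only $a_t$ is recorded. The null hypothesis is that nothing propagates: the $a_t$ are independent Poisson variables with arbitrary rates $\lambda_t$. Let $T^*$ be the shortest recording on which some test separates the BP from this hypothesis. For a fixed offspring law, all large $\mu$ and all $\alpha\in(0,1]$, we prove (Corollary S9)

$$\begin{aligned}
c\,\alpha^{-2}\le T^*&\le C\,\alpha^{-2}&&\text{if }\sigma^2<m(m+3),\\
T^*&\le(\mu/\alpha)^{C}&&\text{if }\sigma^2=m(m+3),\\
(2/\alpha)^{c\mu}\le T^*&\le(2/\alpha)^{C\mu}&&\text{if }\sigma^2>m(m+3).
\end{aligned}\tag{2}$$

The threshold has a simple origin. A fluctuating rate can only add power to the shot noise of a Poisson process. The power spectrum of $a_t$ exceeds the shot noise level $\alpha\mu$ by

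$$\alpha^2\mu\,\Phi(\omega),\qquad \Phi(\omega)=\frac{m\,|1+e^{i\omega}|^2+\sigma^2-m(m+3)}{|1-me^{i\omega}|^2}.\tag{3}$$

Below the threshold this is negative at high frequencies, whatever the sampling. The deficit can be detected at the optimal rate without knowing $\alpha$ or $\mu$ (Theorem S2).

The main result is the converse: when the spectrum stays above shot noise, higher-order statistics do not help until the recording is exponentially long. For small $\alpha$ this holds for every subcritical branching network with finitely many types (Theorem S4). We construct an input, generated by a Markov chain, that reproduces each step of the dynamics up to moments of order proportional to $\mu$. The input can be stationary and can stay within any fixed percentage of the mean rate. It reproduces the joint distribution of the MR estimate, the outcomes of all consistency checks, and the avalanche sizes, up to an exponentially small error.

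**Application to disease case reports.** Superspreading is commonly modelled by negative binomial offspring with dispersion $k_{\rm d}$, so that $\sigma^2=m+m^2/k_{\rm d}$. The exponential regime is then

$$k_{\rm d}<\frac{m}{m+2}.$$

For the value $m=0.88$ reported for measles in [1], the threshold is about $0.31$. Dispersion this strong occurs in practice; for SARS, $k_{\rm d}\approx0.16$ was estimated [9]. In this regime, case counts from a large population can determine $m$ if transmission is assumed, but they cannot establish that there is transmission.

**Application to binned spiking activity.** Poisson offspring always lie below the threshold. If the time step equals the generation time, then

$$\langle a_t(a_t-1)\rangle-\langle a_ta_{t+1}\rangle=-\alpha^2\mu\,\frac{m}{1+m},$$

whereas every stationary input makes this difference nonnegative. The signature depends on temporal resolution. For every $m$, bins of two generations still give $T^*\asymp\alpha^{-2}$. Bins of four or more generations put the strongly subsampled process in the exponential regime (Corollary S10).

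These results are asymptotic in $\mu$. The constants depend on the offspring law and are not claimed to be uniform as $m\to1$, so we draw no conclusion about a particular data set. On the threshold itself we do not determine the polynomial exponent. Also, rejecting the null hypothesis does not by itself prove propagation, because refractoriness can lower the spectrum too. The lower bounds, however, apply to every larger null hypothesis. Where they are exponential, evidence for propagation must come from constraints on the input, finer observations, or interventions.

# Supplementary material

## Supp. 1 Branching systems

We work in a class that contains Eq. (1) and also allows networks, bounded delays, pooled channels and binning. Expectations are written $\langle\cdot\rangle$, and "pgf" means probability generating function.

**Definition S1 (Branching system).** There are $d$ types of units and $d'$ channels, and $A_t\in\mathbb N^d$ counts the active units. In step $t$, each active unit independently produces a random vector of events in the channels and of units active at $t+1$. Its law depends only on the type. In addition, $\mathrm{Poi}(h_0\mu)$ external inputs independently produce such vectors, with a common law. All these laws have an exponential moment. The matrix $M$, where $M_{ij}$ is the mean number of type $j$ offspring of type $i$, has spectral radius below one, and the system is stationary. The event counts are $S_t\in\mathbb N^{d'}$. Each event is recorded independently with probability $\alpha$, which gives $a_t$.

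**Definition S2 (Required length).** $T^*$ is the least $T$ for which some test based on $a_1,\dots,a_T$ rejects with probability at least $3/4$ under the branching system, and at most $1/4$ under every product of Poisson laws.

A mixture of products of Poisson laws is a *Cox law*. If the recording of length $T$ has total variation (TV) distance below $1/2$ from some Cox law, then $T^*>T$. Positive constants $c,C,\mu_0,\alpha_0$ may depend on the system, but not on $\alpha,\mu,T$, and may change from line to line.

In multi-index notation, one step is described by

$$\big\langle(1+x)^{S_t}(1+v)^{A_{t+1}}\,\big|\,\text{past}\big\rangle=(1+V(x,v))^{A_t}\,e^{\mu H(x,v)}.\tag{S1}$$

The functions $V$ and $H$ vanish at $0$, are holomorphic near $0$ and have nonnegative Taylor coefficients. The linear part of $V$ is $Bx+Mv$ for some matrix $B$. For the BP (1) with offspring pgf $f$,

$$S_t=A_t,\qquad V=(1+x)f(1+v)-1,\qquad H=(1-m)v.$$

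Choose a positive vector $e$ and $\theta<1$ with $Me\le\theta e$. Then $V(\varepsilon'\mathbf 1,\varepsilon e)\le\varepsilon e$ for $0<\varepsilon'\ll\varepsilon\ll1$. By iteration, the total number of events in the cascade started by one input has an exponential moment. Also, the iterates of $V(0,\cdot)$ contract geometrically near $0$. Hence $\langle(1+v)^{A_t}\rangle=e^{\mu J(v)}$, where $J$ is holomorphic near $0$ and

$$J(v)=J(V(0,v))+H(0,v).\tag{S2}$$

For a small finitely supported sequence $(x_t)$, put $v_t=V(x_t,v_{t+1})$, with $v_t=0$ for large $t$. Iterating Eq. (S1) gives

$$\Big\langle\prod_t(1+x_t)^{S_t}\Big\rangle=e^{\mu\Psi(x)},\qquad\Psi(x)=\sum_tH(x_t,v_{t+1})=\sum_{j\ge1}\frac{\kappa_j(x,\dots,x)}{j!}.$$

Thus $S$ has factorial cumulants $\mu\kappa_j$, and $a$ has factorial cumulants $\alpha^j\mu\kappa_j$. The symmetric arrays $\kappa_j$ are shift invariant. They count $j$-tuples of distinct events within a cascade, so they are summable over all indices but one.

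Write $\langle A_t\rangle=\mu\bar u$ and $\langle S_t\rangle=\mu s$. The *excess spectrum* is the continuous Hermitian matrix

$$\Phi(\omega)=\frac1\mu\sum_j\mathrm{Cov}[S_{t+j},S_t]\,e^{-ij\omega}-\mathrm{diag}(s).$$

With $\hat x=\sum_tx_te^{-i\omega t}$, it satisfies $\kappa_2(x,x)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat x^*\Phi\hat x\,d\omega$.

**Lemma S1.** *Let $Q(x,v)$ be the Hessian form of $\bar u\cdot V+H$ at $0$, extended to a Hermitian form. Then*
$$x^*\Phi(\omega)x=Q\big(x,(e^{-i\omega}-M)^{-1}Bx\big).$$

*Proof.* By stationarity, $\bar u\cdot V+H=s\cdot x+\bar u\cdot v+\Xi(x,v)$, where $\Xi=Q/2+\text{higher-order terms}$. Adding $\sum_t\bar u\cdot(v_t-v_{t+1})=0$ to $\Psi$ gives

$$\Psi(x)=\sum_t\big[s\cdot x_t+\Xi(x_t,v_{t+1})\big].\tag{S3}$$

The linear part $g_t$ of $v_t$ obeys $g_t=Bx_t+Mg_{t+1}$. Hence $\kappa_2(x,x)=\sum_tQ(x_t,g_{t+1})$, and Parseval's identity gives the claim. ∎

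For the BP, set $\Delta=\sigma^2-m(m+3)$. Here $Q=2mxv+(\sigma^2+m^2-m)v^2$, so

$$Q+m(x+mv)^2-mv^2=m\big(x+(1+m)v\big)^2+\Delta v^2.\tag{S4}$$

Inserting $x=(e^{-i\omega}-m)v$ into the Hermitian version of this identity proves Eq. (3).

Finally, for a vector $a$ of counts, define a linear functional on polynomials by $\mathcal L_a(\lambda^j)=\langle(a)_j\rangle$, where $(a)_j$ is the product of falling factorials. As formal series, $\mathcal L_a(e^{x\cdot\lambda})=\langle(1+x)^a\rangle$. The usual moment-cumulant formulas therefore hold for $\mathcal L_a$, with the factorial cumulants of $a$. For every polynomial statistic $W$,

$$\langle W(a)\rangle=\mathcal L_a\big(\langle W\rangle_\lambda\big),\tag{S5}$$

where $\langle\cdot\rangle_\lambda$ refers to independent Poisson counts with rates $\lambda$. Indeed, both sides agree on falling factorials. This functional is the Poisson representation of [10].

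## Supp. 2 Spectra that drop below shot noise

**Theorem S2.** *Every branching system has $T^*\ge c\alpha^{-2}$. If $\Phi(\omega)$ has a negative eigenvalue for some $\omega$, then $T^*\le C\alpha^{-2}$ for all $\mu\ge1$ and $\alpha\in(0,1]$, by a test that uses neither $\alpha$ nor $\mu$.*

*Remark.* Sub-Poissonian noise is a standard witness against random-intensity models in quantum optics [11]. What we need here is the rate, uniformly in $\mu$.

*Proof.* The relative entropy of $\mathrm{Bin}(n,\alpha)$ with respect to $\mathrm{Poi}(n\alpha)$ is at most $\alpha^2/(1-\alpha)$ [12, Theorem 1]. Condition on $S$ and apply Pinsker's inequality. For $\alpha\le1/2$, the recording is then within TV distance $\alpha\sqrt{d'T}$ of the Cox law with rates $\alpha S_t$. This proves the lower bound, which is trivial for $\alpha>1/2$.

Suppose $\Phi$ has a negative eigenvalue. By continuity it has one at some $\omega_0\in(0,\pi)$. There is therefore a real filter $x=(x_0,\dots,x_L)$ with $\sum_jx_j=0$ and $\kappa_2(x,x)<0$. To obtain it, take $\hat x$ to be $1-e^{-i\omega}$ times a trigonometric polynomial concentrated near $\pm\omega_0$ in the negative directions.

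Let $q$ be the sum of the outer products of the $T-L$ shifts of $x$ that fit into the recording. Its indices $i,j$ are pairs (time, channel). The matrix $q$ is positive semidefinite, has bounded absolute row sums, and annihilates $\langle a\rangle$. Put

$$W=\sum_{i,j}q_{ij}(a_ia_j-\delta_{ij}a_i),\qquad Z=\sum_ia_i(a_i-1),$$

and reject if $W\le-K\sqrt{Z+1}$, where $K$ is a large constant.

Under the null hypothesis, $\langle W\rangle_\lambda=w:=\lambda^\top q\lambda\ge0$. With the Euclidean norm $|\lambda|$,

$$\mathrm{Var}_\lambda[W]=4\sum_i\lambda_i(q\lambda)_i^2+2\sum_{i,j}q_{ij}^2\lambda_i\lambda_j\le C\big(|\lambda|w+|\lambda|^2\big).\tag{S6}$$

Chebyshev's inequality gives $\mathrm P[W\le-\tau]\le C(|\lambda|/\tau+|\lambda|^2/\tau^2)$ for $\tau>0$. Similarly, $Z$ has mean $|\lambda|^2$ and variance at most $4|\lambda|^3+2|\lambda|^2$. So $\sqrt{Z+1}\ge c|\lambda|$ with probability at least $7/8$, for every $\lambda$. For large $K$, the rejection probability is thus at most $1/4$.

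Under the branching system, $\langle W\rangle=(T-L)\alpha^2\mu\,\kappa_2(x,x)$ and $\langle Z\rangle\le CT\alpha^2\mu^2$. By Eq. (S5),
$$\mathrm{Var}[W]=\mathcal L_a(w^2)-\mathcal L_a(w)^2+\mathcal L_a(\mathrm{Var}_\lambda[W]).$$
Expand in cumulants and use $q\langle a\rangle=0$. The first difference is $O(T(\alpha^4\mu^2+\alpha^4\mu))$. The two sums in Eq. (S6) contribute $O(T(\alpha^3\mu^2+\alpha^3\mu))$ and $O(T(\alpha^2\mu^2+\alpha^2\mu))$. Hence $\mathrm{Var}[W]\le CT\alpha^2\mu^2$.

If $T\alpha^2$ is large, then with probability at least $3/4$ we have both $W\le-cT\alpha^2\mu$ and $\sqrt{Z+1}\le C\sqrt T\alpha\mu$, and the test rejects. ∎

## Supp. 3 Matching of moments

The next lemma treats $e^{\mu K}$ as if it were a moment generating function. It need not be one, but a condition on second derivatives alone makes it one up to order $c\mu$.

**Lemma S3.** *Consider a uniformly bounded family of holomorphic functions $K$ on a polydisc around $0\in\mathbb C^D$. Suppose they are real at real points, $K(0)=0$, and the Hessians at $0$ are uniformly positive definite. For each $\delta>0$ there are $c,\mu_0>0$ with the following property. For every $K$ and $\mu\ge\mu_0$, there is a finitely supported probability measure $\nu$ on $\nabla K(0)+[-\delta,\delta]^D$ such that*
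$$\int e^{\mu\xi\cdot y}\,\nu(dy)-e^{\mu K(\xi)}$$
*has no Taylor terms of degree at most $c\mu$.*

*Proof.* After a translation, $\nabla K(0)=0$. Define $\mathcal L(y^j)=\mu^{-|j|}\partial^je^{\mu K}(0)$. We will find a cube $\mathcal B\subset[-\delta,\delta]^D$ such that $\mathcal L(p)\ge0$ whenever $p\ge0$ on $\mathcal B$ and $\deg p\le c\mu$. Since $\mathcal L(1)=1$, hyperplane separation then places $(\mathcal L(y^j))_{|j|\le c\mu}$ in the convex hull of the compact set $\{(y^j)_{|j|\le c\mu}:y\in\mathcal B\}$. This is the claim.

All estimates below are uniform in $K$. By Taylor's theorem there are $r,c_1,C_1>0$ such that, for $\lambda,\theta\in[-r,r]^D$, the Hessian at $\lambda$ is uniformly positive definite and

$$\mathrm{Re}\,K(\lambda+i\theta)\le K(\lambda)-c_1|\theta|^2,\qquad|K(\lambda)|\le C_1|\lambda|^2.\tag{S7}$$

Let $C_2=8C_1D+8$ and $\mathcal B=[-C_2\eta,C_2\eta]^D$, where $\eta>0$ is a sufficiently small constant. Define the real functions

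$$\rho_\lambda(y)=\Big(\frac\mu{2\pi}\Big)^D\int_{[-r,r]^D}e^{\mu[K(\lambda+i\theta)-(\lambda+i\theta)\cdot y]}\,d\theta,\qquad\rho(y)=\rho_{\eta\,\mathrm{sgn}\,y}(y),$$

with the sign taken in each coordinate.

*Step 1: $\rho$ nearly represents $\mathcal L$.* For $|\xi_j|\le\eta/2$, apply Cauchy's formula to $e^{\mu K(\xi)}$ on the product of rectangles with corners $\pm\eta\pm ir$. By Eq. (S7), the pieces on which some variable lies on a horizontal side contribute $O(e^{-c_1r^2\mu/2})$. On the right and left vertical sides use, respectively,

$$\frac1{\zeta_j-\xi_j}=\mu\int_0^\infty e^{-\mu(\zeta_j-\xi_j)y_j}dy_j,\qquad\frac{-1}{\zeta_j-\xi_j}=\mu\int_{-\infty}^0e^{-\mu(\zeta_j-\xi_j)y_j}dy_j.$$

The remaining pieces then sum to $\int_{\mathbb R^D}e^{\mu\xi\cdot y}\rho(y)\,dy$. The modulus of this integrand is at most $C\mu^D\exp\{\mu(C_1D\eta^2-\eta|y|_1/2)\}$. By the choice of $C_2$,

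$$e^{\mu K(\xi)}=\int_{\mathcal B}e^{\mu\xi\cdot y}\rho(y)\,dy+O(e^{-\eta^2\mu}).$$

Apply Cauchy's estimates in $\xi$, noting that $j!\,(2/(\eta\mu))^{|j|}\le1$ for $|j|\le\eta\mu/2$. If $\|p\|$ denotes the sum of the absolute coefficients of $p$, we get

$$\Big|\mathcal L(p)-\int_{\mathcal B}p\rho\Big|\le C\|p\|e^{-\eta^2\mu}\qquad(\deg p\le\eta\mu/2).\tag{S8}$$

*Step 2: $\rho$ is positive on $\mathcal B$.* For $y\in\mathcal B$, the inverse function theorem gives a real $\lambda$ with $\nabla K(\lambda)=y$ and $|\lambda|\le C|y|$. Move the contour from $\eta\,\mathrm{sgn}\,y$ to $\lambda$, one coordinate at a time. By Eq. (S7), the horizontal connecting segments contribute $O(\mu^De^{\mu(C\eta^2-c_1r^2)})$, with $C$ independent of $\eta$. At $\lambda$, the substitution $\theta\to\theta/\sqrt\mu$ and the Gaussian bound in Eq. (S7) give

$$\rho_\lambda(y)=(1+o(1))\Big(\frac\mu{2\pi}\Big)^{D/2}\frac{e^{\mu[K(\lambda)-\lambda\cdot y]}}{\sqrt{\det\nabla^2K(\lambda)}}.$$

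Here $K(\lambda)-\lambda\cdot y\ge-C_3|y|^2$, with $C_3$ independent of $\eta$. For small $\eta$ this term dominates the connecting segments. Thus $\rho(y)\ge e^{-C_3\mu|y|^2}$ on $\mathcal B$ for large $\mu$.

*Step 3: positivity of $\mathcal L$.* Fix a cube $\mathcal B'\subset\mathcal B$ around $0$ on which $C_3|y|^2\le\eta^2/2$. Every polynomial of degree $n$ satisfies $\|p\|\le C_4^{n+1}\int_{\mathcal B'}|p|$. To see this, expand $p$ in the product Legendre polynomials of $\mathcal B'$. They are bounded by one there, and their coefficient sums grow at most exponentially with the degree. If $p\ge0$ on $\mathcal B$, Step 2 and Eq. (S8) give

$$\mathcal L(p)\ge\|p\|\big(C_4^{-n-1}e^{-\eta^2\mu/2}-Ce^{-\eta^2\mu}\big).$$

This is nonnegative for $n\le c\mu$ and large $\mu$. ∎

## Supp. 4 Spectra that stay above shot noise

**Theorem S4.** *Suppose $\Phi(\omega)$ is positive definite for all $\omega$, and let $\delta\in(0,1)$. There are $c,\mu_0,\alpha_0>0$ with the following property. For $\mu\ge\mu_0$ and $\alpha\le\alpha_0$, there is a stationary Cox process, with rates between $(1-\delta)\langle a_t\rangle$ and $(1+\delta)\langle a_t\rangle$, whose TV distance from the recording over any $T$ steps is at most $T\alpha^{c\mu}$.*

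*Remark.* The proof borrows three known devices: stochastic realization of a positive spectrum by the Kalman–Yakubovich–Popov (KYP) lemma [13, 14], intertwining of Markov kernels [15], and moment matching for Poisson mixtures [16]. The theorem has no general converse bound. For example, $T^*=\infty$ if all events are emitted by units in Poisson numbers, independently of their offspring.

*Proof.* We use the strict discrete-time KYP lemma [13], which requires no controllability. It states the following for real $M,B$ and a real quadratic form $Q$. Suppose $M$ has no eigenvalue on the unit circle and $Q(x,(z-M)^{-1}Bx)>0$ for all $|z|=1$ and complex $x\ne0$. Then there is a real symmetric $\Gamma$ such that

$$Q(x,v)+(Bx+Mv)^\top\Gamma(Bx+Mv)-v^\top\Gamma v\quad\text{is positive definite.}\tag{S9}$$

By Lemma S1, such a $\Gamma$ exists.

*Step 1: the input.* For $u\in\mathbb R^d$ and $V=V(x,v)$, put

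$$K_u(x,v)=u\cdot V+H(x,v)+\tfrac12V^\top\Gamma V-\tfrac12v^\top\Gamma v,\qquad K_{\rm in}(v)=J(v)-\tfrac12v^\top\Gamma v.$$

The Hessian form of $K_{\bar u}$ at $0$ is (S9), and

$$\nabla K_u(0)=\big(s+B^\top(u-\bar u),\ \bar u+M^\top(u-\bar u)\big).$$

All entries of $s$ are positive, because a silent channel would make $\Phi$ singular. Let $\mathcal U$ be a small closed ball around $\bar u$, in a norm for which $M^\top$ is a strict contraction. The Hessians of $K_u$ are uniformly positive definite for $u\in\mathcal U$. Lemma S3, with a sufficiently small cube, gives measures $\nu_u$ on pairs $(\Lambda,u')$ such that $(1-\delta)s\le\Lambda\le(1+\delta)s$ and $u'\in\mathcal U$.

By Eq. (S2), $K_{\rm in}(v)=K_{\rm in}(V(0,v))-\bar u\cdot V(0,v)+K_{\bar u}(0,v)$. Since $\nabla K_{\rm in}(0)=\bar u$, its Hessian $P$ at $0$ satisfies $P=M^\top PM+\nabla_v^2K_{\bar u}(0)$. Iterating this identity shows that $P$ is positive definite. Lemma S3 therefore also gives a measure $\nu_{\rm in}$ on $\mathcal U$.

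Draw $U_1\sim\nu_{\rm in}$, and then successively $(\Lambda_t,U_{t+1})\sim\nu_{U_t}$. We take the rates to be $\alpha\mu\Lambda_t$.

*Step 2: the error in one step.* Let $F_u(v)=\exp\{\mu(u\cdot v+\frac12v^\top\Gamma v)\}$, and define

$$\begin{aligned}
D_u(x,v)&=\int e^{\mu\Lambda\cdot x}F_{u'}(v)\,\nu_u(d\Lambda,du')-F_u(V(x,v))\,e^{\mu H(x,v)},\\
D_{\rm in}(v)&=\int F_u(v)\,\nu_{\rm in}(du)-e^{\mu J(v)}.
\end{aligned}\tag{S10}$$

Each equals $e^{\mu v^\top\Gamma v/2}$ times the difference in Lemma S3. So each has no Taylor terms of degree at most $c\mu$, and each is bounded by $e^{C\mu}$ on a fixed polydisc. Substitute for the variables any elements of norm at most $\varepsilon$ in a commutative Banach algebra. For $\varepsilon$ below a fixed constant, Cauchy's estimates give

$$\|D_u(x,v)\|,\ \|D_{\rm in}(v)\|\le e^{C\mu}(C\varepsilon)^{c\mu}\le\varepsilon^{c\mu/2}.\tag{S11}$$

*Step 3: the errors only add.* Use the algebra of power series in the components of $z_1,\dots,z_T$, normed by the sum of absolute coefficients. A pgf has norm one, and the norm of a difference of pgfs is twice the TV distance. Put

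$$x_t=\alpha(z_t-1),\quad v_{T+1}=0,\quad v_t=V(x_t,v_{t+1}),\quad R_t=\exp\Big\{\mu\sum_{j=t}^TH(x_j,v_{j+1})\Big\}.$$

The $i$th component of $1+v_t$ is the pgf of the recorded events that stem from one type $i$ unit at time $t$. Their expected number is at most $C\alpha$, so every component of $x_t$ and $v_t$ has norm at most $C\alpha$. The series $R_t$ is the pgf of the recorded events that stem from inputs in steps $t,\dots,T$. By Eq. (S1), the recording has pgf $G_0=e^{\mu J(v_1)}R_1$.

For $1\le t\le T+1$ let

$$G_t=\Big\langle e^{\mu\sum_{j<t}\Lambda_j\cdot x_j}\,F_{U_t}(v_t)\Big\rangle R_t.$$

Then $G_{T+1}$ is the pgf of our Cox law. Moreover,

$$G_1-G_0=D_{\rm in}(v_1)R_1,\qquad G_{t+1}-G_t=\Big\langle e^{\mu\sum_{j<t}\Lambda_j\cdot x_j}\,D_{U_t}(x_t,v_{t+1})\Big\rangle R_{t+1}.\tag{S12}$$

Because $\Lambda_j\ge0$, every factor here other than $D$ is a pgf. By Eq. (S11), each difference has norm at most $\epsilon:=\alpha^{c\mu}$ when $\alpha\le\alpha_0$. The TV distance is thus at most $(T+1)\epsilon/2\le T\epsilon$.

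To make the input stationary, concatenate independent blocks of length $T_0=\lceil\epsilon^{-1/2}\rceil$ with a uniformly random offset. The distance becomes at most $T/T_0+T_0\epsilon\le3T\sqrt\epsilon$, which only changes $c$. ∎

For the BP, the restriction to small $\alpha$ can be removed.

**Theorem S5.** *For the BP (1) with $\sigma^2>m(m+3)$, Theorem S4 holds for all $\alpha\in(0,1]$, with the bound $T(\alpha/2)^{c\mu}$.*

*Proof.* By Eq. (3), Theorem S4 covers $\alpha\le\alpha_0$. Thinning maps Cox laws to Cox laws and does not increase TV distance. It therefore suffices to prove the bound $Te^{-c\mu}$ for $\alpha=1$.

By Eq. (S4) we may take $\Gamma=m$. Since $\bar u=1$, we may also assume $u\ge(1+m)/2$ on $\mathcal U$. Then

$$F_u(w-1)=\exp\Big\{\mu(u-m)(w-1)+\frac{\mu m}2(w^2-1)\Big\}$$

is the pgf of an independent sum $\mathrm{Poi}(\mu(u-m))+2\,\mathrm{Poi}(\mu m/2)$. Hence $D_u(z-1,w-1)$ is a difference of two pgfs in $(z,w)$.

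We bound it on the torus $|z|=|w|=1$. In a small fixed neighbourhood of $(1,1)$, Eq. (S11) gives $|D_u|\le e^{-c\mu}$. The two pgfs in Eq. (S10) have modulus at most

$$e^{-c\mu(2-\mathrm{Re}\,z-\mathrm{Re}\,w)}\qquad\text{and}\qquad e^{-c\mu(2-\mathrm{Re}(zf(w))-\mathrm{Re}\,w)}.$$

Both exponents vanish only at $(1,1)$. So $|D_u|\le e^{-c\mu}$ on the whole torus, and each coefficient obeys the same bound.

Both pgfs are at most $e^{C\mu}$ at some fixed point $z=w>1$. Their coefficients of degree above $C'\mu$ therefore sum to at most $e^{-\mu}$, for a large constant $C'$. Only $O(\mu^2)$ coefficients remain, so $\|D_u(z-1,w-1)\|\le e^{-c\mu}$ for large $\mu$. The same argument applies to $D_{\rm in}$, because $A_1$ contains an independent $\mathrm{Poi}((1-m)\mu)$ summand.

Substituting a pgf $1+v_t$ for $w$ does not increase the norm. Eq. (S12) now completes the proof as before. ∎

## Supp. 5 Tests of higher order

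This section concerns the BP (1) with large $\mu$. Define $\mathcal L(y^j)=\langle(A)_j\rangle/\mu^{|j|}$, so that $\mathcal L(e^{\mu x\cdot y})=\langle(1+x)^A\rangle$ as formal series. For a Cox process, $\mathcal L(p^2)$ would be nonnegative for every real polynomial $p$. Criteria of this kind are used in quantum optics [17]. We first turn a violation into a test.

**Lemma S6.** *Let $p$ be a real polynomial of degree at most $n$ in $y_1,\dots,y_L$, with $\|p\|=1$ and $\mathcal L(p^2)\le-\epsilon$, where $0<\epsilon\le1$. Then $T^*\le T$ whenever*
$$T\ge C\,\frac{L+\mu}{\epsilon^2}\,\Theta^2,\qquad\Theta=\Big(\frac{C(\mu+n+\log T)}{\alpha\mu}\Big)^{2n}.$$

*Proof.* Form $W_t$ by replacing each monomial $y^j$ of $p^2$ with $(a_{t+1},\dots,a_{t+L})_j/(\alpha\mu)^{|j|}$. Under the null hypothesis its mean is a value of $p^2$, hence nonnegative. Under the BP its mean is $\mathcal L(p^2)$. Let $a_{\max}=C(\mu+\log T)$. Reject if all $a_t\le a_{\max}$ and the average of $W_0,\dots,W_{T-L}$ is at most $-\epsilon/2$.

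Consider the null hypothesis. If some $\lambda_t>2a_{\max}$, then $\mathrm P[a_t\le a_{\max}]\le4/\lambda_t\le1/4$. Otherwise $\langle a_t^j\rangle^{1/j}\le2a_{\max}+j$, and Hölder's inequality gives $\langle W_t^4\rangle^{1/4}\le\Theta$. Terms at distance $L$ or more are independent. The average thus has variance at most $CL\Theta^2/T$, and Chebyshev's inequality bounds the rejection probability by $1/4$.

Under the BP, $\langle e^{cA_t}\rangle\le e^{C\mu}$. So all $a_t\le a_{\max}$ with probability at least $7/8$. Also $\langle A_t^j\rangle^{1/j}\le C(\mu+j)$, and again $\langle W_t^4\rangle^{1/4}\le\Theta$.

For $l\ge L$, compute $W'_{t+l}$ like $W_{t+l}$, but omit all descendants of the units active at time $t+L$. This variable is independent of $W_t$ and obeys the same moment bound. It differs from $W_{t+l}$ with probability at most $\mu m^{l-L}$. Hence
$$|\mathrm{Cov}[W_t,W_{t+l}]|\le2\Theta^2(\mu m^{l-L})^{1/4}.$$
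The average has variance at most $C(L+\mu)\Theta^2/T$, so it is at most $-\epsilon/2$ with probability at least $7/8$. ∎

**Theorem S7.** *Every BP (1) has $T^*\le(2/\alpha)^{C\mu}$ for $\mu\ge\mu_0$ and $\alpha\in(0,1]$.*

*Proof.* Let $G$ be the pgf of $(A_1,A_2,A_3)$. On $[0,1]^3$ we have $G=e^{\mu\psi}$, with $\psi$ finite and independent of $\mu$. Conditioning on $A_1=0$ gives

$$\psi(0,z_2,z_3)=\psi(0,1,1)+(1-m)\big(z_2f(z_3)+z_3-2\big).$$

The Hessian determinant of this function is $-(1-m)^2f'(z_3)^2<0$ on $(0,1)^2$. So $\psi$ is not convex, and there are $\xi,\xi'\in[0,\frac12]^3$ with

$$\gamma:=\psi(1-\xi-\xi')-\tfrac12\psi(1-2\xi)-\tfrac12\psi(1-2\xi')>0.$$

Formally, this violates the Cauchy–Schwarz inequality for $e^{-\mu\xi\cdot y}$ and $e^{-\mu\xi'\cdot y}$. We replace these exponentials by polynomials of degree $O(\mu)$.

Choose $\varepsilon>0$ such that $|G|\le e^{C\mu}$ on the polydisc of radius $1+2\varepsilon$. Let $\varphi$ be a real Möbius map from the unit disc onto $\{\zeta:|\zeta-\frac12|<\frac12+\varepsilon\}$, with $\varphi(0)=0$. Applying $\varphi$ in each coordinate, expand

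$$e^{-\mu\varphi(w)\cdot y}=\sum_{j\in\mathbb N^3}P_j(y)\,w^j.$$

Each $P_j$ is a real polynomial of degree at most $|j|$. The Taylor coefficients of $\varphi$ are absolutely summable, so $\sum_j\|P_j\|\le e^{C\mu}$. Furthermore,

$$\sum_{j,l}\mathcal L(P_jP_l)\,w^jw'^l=G\big(1-\varphi(w)-\varphi(w')\big).$$

The right side is holomorphic and bounded by $e^{C\mu}$ on the unit polydisc. Therefore $|\mathcal L(P_jP_l)|\le e^{C\mu}$.

Now let $w,w'$ be the real preimages of $\xi,\xi'$, which lie strictly inside that polydisc. Put

$$p=\sum_{|j|\le n}P_j\Big(\frac{w^j}{\sqrt{G(1-2\xi)}}-\frac{w'^j}{\sqrt{G(1-2\xi')}}\Big).$$

Then $\|p\|\le e^{C\mu}$ and $\mathcal L(p^2)=2-2e^{\gamma\mu}+O(e^{C\mu-cn})$. For $n=\lceil C'\mu\rceil$ with a large constant $C'$, this is at most $-1$.

Apply Lemma S6 to $p/\|p\|$, with $L=3$ and $\epsilon=e^{-C\mu}$. For $T=\lceil(2/\alpha)^{K\mu}\rceil$, the right side of its condition is at most $(CK/\alpha^2)^{C\mu}$, with $C$ independent of $K\ge1$. This is below $T$ when $K$ is a large constant. ∎

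**Theorem S8.** *If $\sigma^2=m(m+3)$, then $T^*\le(\mu/\alpha)^C$ for $\mu\ge\mu_0$ and $\alpha\in(0,1]$.*

*Proof.* The alternating mode now has no excess variance. We show that it nevertheless couples to a quadratic statistic, that is, $\gamma_j:=\sum_i(-1)^i\kappa_3(i,0,j)\ne0$ for some $j$.

On the threshold, the quadratic part of $\Xi$ is $mxv+(m+m^2)v^2$. Also $v_t=x_t+mv_{t+1}+\Xi(x_t,v_{t+1})$. Use the coordinates $g$ given by $x_t=g_t-mg_{t+1}$. The quadratic part of $v_{t+1}$ is then $\sum_{i>t}m^{i-t}g_{i+1}(g_i+g_{i+1})$. By Eq. (S3), the cubic part of $\Psi$ is

$$\Psi_3=\sum_t\big(mg_t+(2m+m^2)g_{t+1}\big)\sum_{i>t}m^{i-t}g_{i+1}(g_i+g_{i+1})+\sum_tq_3(g_t,g_{t+1})$$

for some cubic form $q_3$. The terms divisible by $g_0g_3$ sum to $m^3(1+m)^2g_0g_3(g_2+g_3+mg_4)$. Hence

$$\sum_i(-1)^i\frac{\partial^3\Psi_3}{\partial g_i\,\partial g_0\,\partial g_3}=-m^3(1+m)^2(1-m)\ne0.$$

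The direction $g_i=(-1)^i$ corresponds to $x_i=(1+m)(-1)^i$. The left side is therefore a linear combination of $\gamma_2,\gamma_3,\gamma_4$. Fix $j\in\{2,3,4\}$ with $\gamma_j\neq0$.

Let $\chi$ be smooth and supported in $(0,1)$, with $\int\chi^2=1$. Put $e_t=(-1)^t\chi(t/\mu)$ and $Y_t=y_t-1$, and define

$$X=\sum_te_tY_t,\qquad X'=\sum_te_t\big(Y_tY_{t+j}-\mathcal L(Y_tY_{t+j})\big).$$

The cumulants of order $l$ of $\mathcal L$ are $\mu^{1-l}\kappa_l$. By Eq. (3), $0\le\kappa_2(e,e)\le C\sum_t(e_t+e_{t+1})^2=O(1/\mu)$. Together with the summability of the cumulants, this gives

$$\mathcal L(X^2)=O(\mu^{-2}),\qquad\mathcal L(XX')=\frac{\gamma_j+o(1)}\mu,\qquad\mathcal L(X'^2)=O(\mu^{-1}).$$

Take $p=X-\beta X'$, where $\beta$ is a small constant with the sign of $\gamma_j$. Then $\mathcal L(p^2)\le-c/\mu$ and $\|p\|\le C\mu$. Lemma S6 with $n=2$, $L=O(\mu)$ and $\epsilon=c\mu^{-3}$ finishes the proof. ∎

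**Corollary S9.** *For each offspring law as in Eq. (1) there are $c,C,\mu_0>0$ such that Eq. (2) holds for all $\mu\ge\mu_0$ and $\alpha\in(0,1]$.*

*Proof.* If $\Delta<0$, then $\Phi(\pi)<0$ and Theorem S2 applies. The case $\Delta=0$ is Theorem S8. If $\Delta>0$, Theorems S5 and S7 give the two bounds. ∎

## Supp. 6 Binned activity

**Corollary S10.** *Let the offspring be Poisson with mean $m\in(0,1)$, and sum the recorded counts over disjoint bins of $\ell$ generations. If $\ell\le2$, then $T^*\asymp\alpha^{-2}$ for $\mu\ge1$. If $\ell\ge4$, then $T^*\ge\alpha^{-c\mu}$ for $\mu\ge\mu_0$ and $\alpha\le\alpha_0$.*

*Proof.* Taking one bin as one step gives a branching system with $s=\ell$. The unbinned covariances are $\mu m^{|j|}/(1-m^2)$. The binned covariances at lags $j\ge1$ are therefore a positive multiple of $m^{\ell j}$, so the spectrum is smallest at $\omega=\pi$. Summing the geometric series gives

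$$\Phi(\pi)=\frac{\ell\,m}{(1-m)^2(1-m^2)}\Big[(2-m)(1-m^2)-\frac4\ell\,\frac{1-m^\ell}{1+m^\ell}\Big].$$

The bracket increases with $\ell$, because $\tanh(x)/x$ decreases for $x>0$. Its values at $\ell=2$ and $\ell=4$ are

$$-\frac{m(1-m)^2(1-m^2)}{1+m^2}<0\qquad\text{and}\qquad\frac{(1-m)^2(1-m^2)(1+m-m^3)}{1+m^4}>0.$$

Theorems S2 and S4 apply, respectively. ∎
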